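# Sharp Error Bounds for Convergence Depth Control on Analytic Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

*Convergence depth control (CDC) stops an interior point method when $\delta$, the largest of the constraint violation, the predicted objective change and the barrier parameter, is small. Chen et al. related $\delta$ to the length of the tangential step, assuming uniformly positive definite reduced Hessians. We show that $\delta$ bounds the objective error itself near possibly degenerate solutions of real analytic problems. The iterates must have bounded multipliers and Hessian approximations, safeguarded complementarity products and a weak curvature property. If the Hessian error and the scaled dual residual are $O(\delta^{1/2})$, the objective error is $O(\delta^{3/4})$, whereas the gradient norm alone gives the exponent $1/2$. This needs no second-order sufficiency, strict complementarity or constraint qualification. With linearly independent active constraints and growth of order $p$, the exponent rises to $\min\{1,3p/(4p-4)\}$. For a near-minimal inertia correction with least-squares multipliers, it is $2/3$ at minimizers satisfying linear independence and strict complementarity. The exponents are sharp (the one involving $p$ for every even $p$). The constants are local and not explicit.*

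*Keywords: convergence depth control, interior point methods, termination criteria, error bounds, Łojasiewicz inequality*

## Introduction

A termination test is useful only if passing it says something about the answer. This is hardest to guarantee where early termination is most wanted: in flat, curved valleys, where the Hessian is nearly singular and progress is slow.

CDC was introduced for reduced-Hessian successive quadratic programming by Wang et al.[1] It was carried over to interior point methods by Chen, Shao, Wang, Chen and Biegler.[2] It monitors

$$\delta=\max\{\|c(x)\|,\ |\nabla f(x)^Td|,\ \mu\},\tag{1}$$

where $f$ is the objective, $c$ the equality constraints, $d$ the search direction and $\mu$ the barrier parameter.

Theorems 1 and 2 of Chen et al. state that their "no improvement" exit is eventually reached. Their Theorem 3 gives the depth its meaning. It states that $\chi^2\le\vartheta\delta$, where $\chi$ is the length of the tangential part of $d$ and $\vartheta$ is a constant. That theorem assumes uniformly positive definite reduced Hessians, which excludes the exact Hessian in a flat valley. Moreover, it bounds the step and not the error.

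Three kinds of earlier results bound the error.

- Under second-order sufficiency and the Mangasarian–Fromovitz constraint qualification (MFCQ), the Karush–Kuhn–Tucker (KKT) residual is proportional to the distance from the primal-dual solution set. Wright[3] deduces a distance $O(\mu^{1/2})$ for well-centered iterates, and $O(\mu)$ under strict complementarity.
- For self-concordant convex functions, the squared Newton decrement bounds the objective error once it is small.[4]
- Every analytic function satisfies the local Bochnak–Łojasiewicz inequality[5] $|f(x)-f(x^*)|\le C\|x-x^*\|\,\|\nabla f(x)\|$.

Only the last result covers nonconvex degenerate problems. Without constraints one has $\|\nabla f\|=O(\delta^{1/2})$. The inequality then gives an objective error $O(\delta^{1/2})$, or $O(\delta^{p/(2p-2)})$ under growth of order $p$. The gradient norm can give nothing better, because the optimal gradient exponent at an isolated zero is exactly one less than the optimal growth exponent.[6] Analyses of regularized Newton methods under Łojasiewicz conditions[7,8] also use the ordinary gradient norm.

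This article uses the fact that $|\nabla f^Td|$ measures the gradient in an inverse Hessian norm. For analytic problems and iterates satisfying Assumptions C below, we prove $|f(x)-f(x^*)|\le C\delta^\alpha$ near $x^*$ with the following exponents. Here $\omega$ is the sum of the Hessian error and a scaled dual residual, and LICQ is the linear independence constraint qualification.

| Hessian approximation | Further hypotheses at $x^*$ | $\alpha$ |
|---|---|---|
| Bounded | None | $1/2$ |
| Exact at the least-squares multiplier, plus a near-minimal shift | Local minimizer, LICQ, strict complementarity | $2/3$ |
| $\omega=O(\delta^{1/2})$ | None | $3/4$ |
| $\omega=O(\delta^{1/2})$ | LICQ, growth of order $p$ | $\min\{1,\frac{3p}{4p-4}\}$ |

The first three exponents are best possible over their classes of problems, and the fourth is best possible for every even $p$. In the last row, a quartic minimizer has the same linear bound as a nondegenerate one. To our knowledge the last three rows are new even without constraints. We also prove $\chi^2=O(\delta)$ under LICQ and uniform positive definiteness, and give conditions under which the depth test itself is passed.

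Arguing along analytic arcs is the classical route to Łojasiewicz inequalities. Summing Taylor estimates along a set of nearly critical points is in the spirit of Yomdin's quantitative Sard theorem.[9] Our main example is a higher-order version of the Rosenbrock-type ravine studied by Davis, Drusvyatskiy and Jiang.[10]

The second section fixes the interior point setting. The third describes the test and proves the bounds. The fourth gives the examples, and the last draws conclusions.

## Interior Point Methods

### Solving the barrier problem

Consider

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0,\tag{2}$$

with $x\in\mathbb R^n$ and $m\ge0$ equality constraints. The barrier function is $f(x)-\mu\sum_i\ln x_i$. Write $g=\nabla f(x)$, $A=\nabla c(x)\in\mathbb R^{n\times m}$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Derivatives of $L$ are taken in $x$.

Let $x>0$, let $v>0$ be the bound multipliers, and let $W$ be a symmetric approximation of $\nabla^2L$. With $e$ the vector of ones, put

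$$X=\operatorname{diag}(x),\qquad \Sigma=\operatorname{diag}(v_i/x_i),\qquad H=W+\Sigma,\qquad b=\mu X^{-1}e.$$

The direction $d$ and the new multiplier $\lambda^+$ solve[2,11]

$$Hd+A\lambda^+=b-g,\qquad A^Td=-c.\tag{3}$$

The criticality measure $\chi$ is the norm of the orthogonal projection of $d$ onto $\ker A^T$. Norms are Euclidean or spectral, and $\|w\|_G^2=w^TGw$ for positive definite $G$.

### Updating the barrier parameter

The monotone (Fiacco–McCormick) strategy uses parameters $\mu_j\downarrow0$. With the usual tolerances and dual safeguard,[11] and with bounded scaling factors, barrier problem $j$ ends at an iterate satisfying

$$\|g+A\lambda-v\|\le M\mu_j,\qquad \|c\|\le M\mu_j,\qquad \mu_j/M\le x_iv_i\le M\mu_j\tag{4}$$

for a constant $M$. Adaptive strategies change $\mu$ at every step. Our error bounds concern one iterate at a time, so they depend on neither the barrier strategy nor the line search.

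## CDC Strategy and Error Bounds

### CDC strategy

For a tolerance $\varepsilon_0\in(0,1)$ and a parameter $\xi>0$, the convergence depth[2] is

$$\theta_{\rm convg}=\frac{\tanh(\xi\log\delta/\log\varepsilon_0)}{\tanh\xi}.$$

It decreases strictly in $\delta$. A test $\theta_{\rm convg}\ge\theta_0$ with $0<\theta_0\le1$ is therefore a test $\delta\le\varepsilon$ for some $\varepsilon\in(0,1)$, and we work with $\delta$.

A *state* is a tuple $(x,\lambda,v,\mu,W,d,\lambda^+)$ with $x,v,\mu>0$ that satisfies (3). For a state, define

$$\nu=\max\{\mu,\|c\|\}\le\delta,\qquad \omega=\|W-\nabla^2L(x,\lambda)\|+\|X(g+A\lambda)\|.\tag{5}$$

### Properties of CDC

**Assumptions C.** Fix $M\ge1$ and a compact set $K\subset\mathbb R^n_+$. The functions $f$ and $c$ are real analytic on an open neighborhood of $K$. A state is *admissible* if the following hold.

(C1) $x\in K$ and $\delta\le1$.

(C2) $\|W\|\le M$, $\|\lambda\|\le M$ and $\nu\|\lambda^+\|^2\le M\delta$.

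(C3) $\mu/M\le x_iv_i\le M\delta$ for all $i$.

(C4) $H+(M/\nu)AA^T\succeq\Sigma/M$.

Each condition is preserved when $M$ is increased. The last part of (C2) holds whenever $\lambda^+$ is bounded. Condition (C3) is weaker than the safeguard $\mu/M\le x_iv_i\le M\mu$ that IPOPT applies after each step.[11] Condition (C4) holds whenever $W\succeq0$, and it allows the reduced Hessian to approach singularity. Lemma 2 derives it from a null-space condition.

The letter $C$ and the symbol $O(\cdot)$ involve constants independent of the state. We write $s\asymp t$ when $s/t$ lies between positive constants. We repeatedly use the fact that $s\le C(\sqrt{st}+t)$ implies $s\le C't$ for $s,t\ge0$.

Define

$$G=H+\frac{M+1}{\nu}AA^T,\qquad \hat\lambda=\lambda^++\frac{M+1}{\nu}c.$$

Then (C4) and (3) give

$$G\succeq\frac1M\Sigma+\frac1\nu AA^T,\qquad g=b-Gd-A\hat\lambda.\tag{6}$$

**Lemma 1.** Under (C2), (C4) and the first inequality of (C3),

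$$\|d\|_G^2\le C\delta,\qquad |g^Tw|\le C\sqrt\delta\,\|w\|_G\quad\text{for all }w\in\mathbb R^n.\tag{7}$$

For admissible states, every minimizer $\lambda^{LS}$ of $\|X(g+A\lambda)\|$ over $\lambda$ satisfies

$$\|X(g+A\lambda^{LS})\|\le C\sqrt\delta.\tag{8}$$

**Proof.** We have $b^T\Sigma^{-1}b=\sum_i\mu^2/(x_iv_i)\le nM\mu$. By (6),

$$|b^Tw|\le C\sqrt\mu\,\|w\|_G.\tag{9}$$

Also $\|A^Tw\|\le\sqrt\nu\,\|w\|_G$ and $\sqrt\nu\,\|\hat\lambda\|\le C\sqrt\delta$. The identity in (6) therefore yields

$$|g^Tw+d^TGw|\le C\sqrt\delta\,\|w\|_G.$$

Taking $w=d$ gives $\|d\|_G^2\le\delta+C\sqrt\delta\|d\|_G$, and hence the first bound in (7). The second follows by the Cauchy–Schwarz inequality.

For (8), put $y=X(g+A\lambda^{LS})$ and $w=Xy$. The normal equations give $A^Tw=0$. Thus $g^Tw=\|y\|^2$ and

$$\|w\|_G^2=w^TWw+\sum_ix_iv_iy_i^2\le C\|y\|^2.$$

Now apply (7). ■

**Remark 1.** The vector $\lambda^{LS}$ is the usual dual estimate of affine scaling methods. By (8), admissible states with $\lambda=\lambda^{LS}$, $W=\nabla^2L(x,\lambda)+\rho I$ and $\rho=O(\sqrt\delta)$ have $\omega=O(\sqrt\delta)$. If there are only bound constraints, this holds for every admissible state that uses the exact Hessian.

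LICQ at a feasible point $x^*$ means that there is a set $B$ of $m$ indices such that $x^*_B>0$ and the corresponding rows of $A(x^*)$ form an invertible matrix. Whenever LICQ is assumed, we fix such a set and call its complement $N$.

**Lemma 2.** Let LICQ hold at a feasible $x^*\in K$, and fix $\gamma>0$. Consider states with $x$ near $x^*$, $\nu\le1$, $\|W\|\le M$ and $\mu/M\le x_iv_i\le M$.

(a) Suppose that

$$u^THu\ge\gamma\left(u^T\Sigma u+\|c\|\,\|u\|^2\right)\quad\text{for all }u\in\ker A^T.\tag{10}$$

Then (C4) and the last inequality of (C2) hold with a larger constant $M$.

(b) Suppose instead that $u^THu\ge\gamma\|u\|^2$ on $\ker A^T$, which is assumption (A3) of Chen et al.[2] Then (10) holds with a smaller constant, and $\chi^2\le\|d\|^2\le C\delta$.

**Proof.** (a) Any $w$ splits as $w=u+q$, where $A^Tu=0$, $q$ is supported on $B$, and $\|q\|\le C\|A^Tw\|$. The entries $\Sigma_{ii}$ with $i\in B$ are bounded. Hence $\|Hq\|\le C\|q\|$ and $q^T\Sigma q\le C\|q\|^2$.

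Since $\Sigma\succeq(\mu/C)I$, condition (10) holds with $\nu$ in place of $\|c\|$ and some $\gamma'>0$ in place of $\gamma$. Therefore

$$\begin{aligned}w^THw&\ge\gamma'(u^T\Sigma u+\nu\|u\|^2)-C\|u\|\|q\|-C\|q\|^2\\&\ge\gamma'u^T\Sigma u-\frac C\nu\|q\|^2\ \ge\ \frac{\gamma'}2w^T\Sigma w-\frac C\nu\|A^Tw\|^2.\end{aligned}$$

This is (C4) with a larger $M$, so (6) and (9) are available.

For $i\in B$ we have $|(Gd)_i|\le\sqrt{G_{ii}}\,\|d\|_G\le C\|d\|_G/\sqrt\nu$. The rows $B$ of (6) then give $\|\hat\lambda\|\le C(1+\|d\|_G/\sqrt\nu)$. Consequently

$$\|d\|_G^2=-g^Td+b^Td+\hat\lambda^Tc\le\delta+C\sqrt\nu\,\|d\|_G+C\nu.$$

It follows that $\|d\|_G^2\le C\delta$, and then that $\nu\|\lambda^+\|^2\le C\delta$.

(b) On $\ker A^T$ we have $u^T\Sigma u\le u^THu+M\|u\|^2\le(1+M/\gamma)u^THu$. With $\|c\|\le1$ this gives (10), so the estimates of (a) apply. Split $d=u+q$ as above. Then $\|q\|\le C\|c\|$ and $\|q\|_G^2\le C\|c\|^2/\nu\le C\delta$. Thus $\gamma\|u\|^2\le\|u\|_G^2\le C\delta$, and $\|d\|^2\le C\delta$. ■

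The next lemma uses standard facts about the globally subanalytic sets, which we call *definable*.[12,13]

- They include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. They are closed under Boolean operations, products and projections.
- A definable family of nonempty sets indexed by $t\in(0,1)$ has a definable selection.
- For small $t>0$, a definable function $\phi:(0,1)\to\mathbb R$ is either identically zero or of the form $t^q\phi_0(t^{1/k})$. Here $q$ is rational, $k$ is a positive integer, and $\phi_0$ is analytic near $0$ with $\phi_0(0)\ne0$.

The last fact implies that, for small $t$ and all $\tau\in[t/2,t]$,

$$|t\phi'(t)|+|t^2\phi''(t)|\le C|\phi(t)|,\qquad C^{-1}|\phi(t)|\le|\phi(\tau)|\le C|\phi(t)|.\tag{11}$$

If $\phi$ is nonzero and tends to zero, then $q>0$, and so also

$$|\phi(t)|\le C|t\phi'(t)|,\qquad |\phi(t)|\le C|\phi(t)-\phi(t/2)|.\tag{12}$$

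From now on fix $x^*\in K$ and write

$$h=f(x)-f(x^*),\qquad D=\|x-x^*\|.$$

The error bounds are local. In proving them we may therefore replace $K$ by the intersection of $\mathbb R^n_+$ with a small closed cube centered at $x^*$.

**Lemma 3.** Let $\Phi$ be a positive semialgebraic function of $(\delta,\omega,D)$. Suppose there is no neighborhood of $x^*$ on which $|h|/\Phi$ is bounded over admissible states. Then there is a definable curve of admissible states, indexed by $t\in(0,1)$, along which $h\ne0$, and $x\to x^*$ and $|h|/\Phi\to\infty$ as $t\to0$.

**Proof.** Equations (3) and conditions (C1)–(C4) are semialgebraic in the state and in the derivatives of $f$ and $c$ of order at most two. Since $K$ is a box, the admissible states form a definable set. For each $t$, the subset where $D<t$ and $t|h|>\Phi$ is nonempty. Take a definable selection. ■

Under LICQ, the map $x\mapsto(x_N,c(x))$ has an analytic local inverse $\Psi(z,y)$. We restrict it to a product of small closed balls about $(x_N^*,0)$ on which $\Psi_B>0$. Put

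$$\psi(z)=f(\Psi(z,0)),\qquad T=\partial_z\Psi(x_N,c(x)).$$

The columns of $T$ span $\ker A^T$, and $(Ts)_N=s$ for every $s$.

**Lemma 4.** Let LICQ hold at a feasible $x^*$. For $x$ near $x^*$ and any $\lambda$,

$$\begin{aligned}\psi(x_N)&=f(x)+O(\|c\|),\qquad \nabla\psi(x_N)=T^Tg+O(\|c\|),\\ \nabla^2\psi(x_N)&=T^T\nabla^2L(x,\lambda)T+O\big(\|c\|+\|X(g+A\lambda)\|\big).\end{aligned}$$

**Proof.** Let $F=f\circ\Psi$. Replacing $(x_N,0)$ by $(x_N,c(x))$ changes $F$ and its first two derivatives by $O(\|c\|)$. At the latter point $F=f(x)$ and $\nabla_zF=T^Tg$. Differentiating $F(z,y)+\lambda^Ty=L(\Psi(z,y),\lambda)$ twice in $z$ gives

$$\nabla_z^2F=T^T\nabla^2L(x,\lambda)T+\sum_i(g+A\lambda)_i\nabla_z^2\Psi_i.$$

The terms with $i\in N$ vanish. For $i\in B$, the component $x_i$ is bounded away from zero, so $|(g+A\lambda)_i|\le C\|X(g+A\lambda)\|$. ■

The next estimate compares two states. It has no cubic term, because nonnegative curvature at both ends of a segment controls the third derivative along it.

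**Lemma 5.** Let LICQ holdite at a feasible $x^*$, and fix $R>0$. Take two admissible states with points $x,\tilde x$ near $x^*$ such that $|\tilde x_i-x_i|\le R\min\{x_i,\tilde x_i\}$ for all $i$. Let $\bar\delta$ and $\bar\omega$ be the larger of their values of $\delta$ and of $\omega$, and let $\ell=\|\tilde x-x\|$. Then

$$|f(\tilde x)-f(x)|\le C\left(\bar\delta+\bar\omega\ell^2+\ell^4\right),\tag{13}$$

where $C$ may depend on $R$.

**Proof.** Put $S=\bar\delta+\bar\omega\ell^2+\ell^4$, $s=\tilde x_N-x_N$ and $\phi(\tau)=\psi(x_N+\tau s)$.

At the first state let $w=Ts$ and $P_0=\|w\|_G^2\ge0$. We have $|w_i|\le Cx_i$ for every $i$. For $i\in N$ this is the hypothesis, and for $i\in B$ it holds because $x_i$ is bounded away from zero. By (C3), $w^T\Sigma w\le C\bar\delta$. Since $A^Tw=0$, it follows that $P_0=w^TWw+O(\bar\delta)$.

Define $P_1\ge0$ in the same way at the second state. Lemma 4, (5) and (7) give

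$$\phi''(j)=P_j+O(S),\qquad |\phi'(j)|\le C\left(\sqrt{SP_j}+S\right),\qquad j=0,1.\tag{14}$$

The following two formulas are exact for cubic polynomials. Since $|\phi^{(4)}|\le C\ell^4$ on $[0,1]$, they hold with the stated errors:

$$\phi''(0)+\phi''(1)=2\big(\phi'(1)-\phi'(0)\big)+O(\ell^4),\tag{15}$$

$$\phi(1)-\phi(0)=\phi'(0)+\tfrac13\phi''(0)+\tfrac16\phi''(1)+O(\ell^4).\tag{16}$$

By (14) and (15), $P_0+P_1\le C\big(\sqrt{S(P_0+P_1)}+S\big)$, so $P_0+P_1\le CS$. Both terms are nonnegative, so each is $O(S)$. Now (14) and (16) give $|\phi(1)-\phi(0)|\le CS$. By Lemma 4, $\phi(0)$ and $\phi(1)$ differ from $f(x)$ and $f(\tilde x)$ by $O(\bar\delta)$. ■

We first show that the depth test is passed.

**Theorem 1.** Let $x\in K$, and assume (C2), (C4) and the first inequality of (C3). With $r=g+A\lambda-v$,

$$\delta\le C\left(\nu+x^Tv+\frac{\|r\|^2}{\min_ix_iv_i}\right).\tag{17}$$

In particular, suppose these assumptions and (4) hold at the end of each barrier problem, with the step computed from any $\mu\le\mu_j$. Then $\delta\le C\mu_j$ there. The test $\delta\le\varepsilon$ is thus passed no later than the end of the first barrier problem with $\mu_j\le\varepsilon/C$.

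**Proof.** Let $E$ be the expression in parentheses in (17). By (3), $g^Td=(r+v)^Td+\lambda^Tc$. Moreover,

$$(r+v)^T\Sigma^{-1}(r+v)\le2x^Tv+2\sum_i\frac{x_i^2r_i^2}{x_iv_i}\le CE,$$

and $\|d\|_\Sigma\le C\sqrt\delta$ by (6) and (7). Hence $\delta\le C(\sqrt{E\delta}+E)$, which proves (17). Under (4), $E\le C\mu_j$. ■

The remaining theorems say what passing the test guarantees.

**Theorem 2.** Under Assumptions C, every $x^*\in K$ has a neighborhood on which all admissible states satisfy

$$|f(x)-f(x^*)|\le C\left(\delta+\sqrt{\delta\omega}\right).\tag{18}$$

In particular, the error is $O(\delta^{1/2})$ for all these states, and $O(\delta^{3/4})$ for those with $\omega\le M\sqrt\delta$.

**Proof.** Suppose not, and take the curve of Lemma 3 with $\Phi=\delta+\sqrt{\delta\omega}$. Let $t$ be small. Constants may depend on the curve but not on $t$. Put

$$u=tx'(t),\qquad w=t^2x''(t).$$

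Apply (11) to each $x_i(t)$ and to each component of $c(x(t))$. Since $A^Tu=t(c\circ x)'$, we obtain

$$|u_i|+|w_i|\le Cx_i,\qquad \|A^Tu\|+\|t^2(c\circ x)''\|\le C\|c\|.\tag{19}$$

Hence $\|u\|\le C$, $u^T\Sigma u\le Cx^Tv\le C\delta$ and $\|A^Tu\|^2/\nu\le C\delta$. By (5),

$$\|u\|_G^2\le u^T\nabla^2L(x,\lambda)u+C(\delta+\omega).\tag{20}$$

Differentiate $f(x(t))$ and $c(x(t))$ twice, and then combine the results with the weights $1$ and $\lambda(t)$. This gives

$$u^T\nabla^2L(x,\lambda)u=t^2h''+t^2\lambda^T(c\circ x)''-(g+A\lambda)^Tw.$$

The first term on the right is $O(|h|)$ by (11). The second is $O(\delta)$ by (C2) and (19). The third is at most $\|X(g+A\lambda)\|\,\|X^{-1}w\|\le C\omega$ in absolute value. Thus (20) becomes $\|u\|_G^2\le C(|h|+\delta+\omega)$.

Finally, $th'=g^Tu$. By (12) and (7),

$$h^2\le C(g^Tu)^2\le C\delta\,(|h|+\delta+\omega).$$

So $|h|\le C\Phi$ along the curve, a contradiction. The two special cases follow because $\omega$ is bounded on admissible states and $\delta\le1$. ■

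**Theorem 3.** Under Assumptions C, let LICQ hold at a feasible $x^*\in K$. All admissible states with $x$ near $x^*$ satisfy

$$|f(x)-f(x^*)|\le C\left(\delta+\big(\delta^{3/4}+\sqrt{\delta\omega}\big)\|x-x^*\|\right).\tag{21}$$

Suppose in addition that, for some $\kappa>0$ and $p\ge2$,

$$f(y)-f(x^*)\ge\kappa\|y-x^*\|^p\quad\text{for all feasible }y\text{ near }x^*.\tag{22}$$

Fix $a\in[0,\frac12]$. Then those states that have $\omega\le M\delta^a$ satisfy

$$|f(x)-f(x^*)|+\|x-x^*\|^p\le C\delta^\alpha,\qquad \alpha=\min\left\{1,\frac{(1+a)p}{2p-2}\right\}.\tag{23}$$

For $a=\frac12$ this exponent is $\min\{1,3p/(4p-4)\}$.

**Proof.** Suppose (21) fails. Take the curve of Lemma 3 with $\Phi=\delta+(\delta^{3/4}+\sqrt{\delta\omega})D$. Fix a small $t$, and let $\delta,\omega,D$ denote the values at $t$. Note that $D>0$, because $h\ne0$.

Apply (11) to $x_i$, $x_i-x_i^*$, $\delta$ and $\omega$. For $\tau\in[t/2,t]$ it gives

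$$x_i(\tau)\asymp x_i(t),\qquad \|x'(\tau)\|\le CD/t,\qquad \delta(\tau)\le C\delta,\qquad \omega(\tau)\le C\omega.$$

Divide $[t/2,t]$ into $k$ equal parts. Lemma 5 applies to consecutive division points, with $\ell\le CD/k$ and with $R$ independent of $t$ and $k$. Summing (13) and using (12), we find

$$|h(t)|\le C|h(t)-h(t/2)|\le C\left(k\delta+\frac{\omega D^2}{k}+\frac{D^4}{k^3}\right).$$

Choose $k=\big\lceil D\big(\delta^{-1/4}+\sqrt{\omega/\delta}\big)\big\rceil$. The three terms are then at most $\Phi$, $D\sqrt{\delta\omega}$ and $D\delta^{3/4}$, respectively. Hence $|h|\le C\Phi$ along the curve, a contradiction. This proves (21).

For (23), the point $y=\Psi(x_N,0)$ is feasible and $\|y-x\|\le C\delta$. So (22) gives $D^p\le C(|h|+\delta)$. With (21),

$$|h|+D^p\le C\delta+C\delta^{(1+a)/2}D.$$

By Young's inequality, the last term is at most $\frac12D^p+C\delta^{(1+a)p/(2p-2)}$. ■

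By the Łojasiewicz inequality,[13] every strict local minimizer of an analytic problem satisfies (22) for some $p$. Bounds (18) and (21) also cover nonisolated minimizers.

Near a degenerate minimizer, the exact Hessian may need a shift larger than $O(\sqrt\delta)$. The next theorem covers this case for a specific rule. Fix $\gamma\in(0,1)$ and take

$$\lambda=\lambda^{LS},\qquad W=\nabla^2L(x,\lambda)+\rho I,\qquad \rho_0\le\rho\le M\rho_0,\tag{24}$$

where $\rho_0\ge0$ is the least shift for which (10) holds.

**Theorem 4.** Let $f$ and $c$ be analytic near $K$. Let $x^*\in K$ be a local minimizer of (2), not necessarily isolated, at which LICQ and strict complementarity hold. All states with $x$ near $x^*$ that obey (C1), (C3) and (24) satisfy

$$|f(x)-f(x^*)|\le C\delta^{2/3}.$$

**Proof.** By LICQ, $XA$ has uniformly full column rank near $x^*$, so $\lambda^{LS}$ is bounded. Also $\rho_0\le\|\nabla^2L\|+\|c\|$, so $W$ is bounded. By Lemma 2(a), the states are admissible with a larger $M$.

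We may assume that $\delta$ is small, since otherwise the claim is trivial. Put $\eta=(|h|+\delta)^{1/2}$. We shall prove $\rho_0\le C\eta$. Let $\mathcal I=\{i:x_i^*=0\}\subset N$.

*Active variables.* At $x^*$, the vector $T^Tg$ consists of the bound multipliers indexed by $N$. Strict complementarity therefore gives $(T^Tg)_i\ge1/C$ near $x^*$ for $i\in\mathcal I$. Apply (7) to the column of $T$ indexed by $i$, which is supported on $B\cup\{i\}$. This gives $1\le C\delta(1+\Sigma_{ii})$. For small $\delta$,

$$\Sigma_{ii}\ge\frac1{C\delta},\qquad i\in\mathcal I.\tag{25}$$

*Inactive variables.* Let $s$ be a unit vector indexed by $N$ with $s_{\mathcal I}=0$, and put $\tau=\sqrt\eta$. The points $\Psi(x_N\pm\tau s,0)$ are feasible and near $x^*$. Local minimality and Taylor's formula give

$$0\le\psi(x_N+\tau s)+\psi(x_N-\tau s)-2f(x^*)\le C\eta^2+\tau^2s^T\nabla^2\psi(x_N)s+C\tau^4.$$

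Thus $s^T\nabla^2\psi(x_N)s\ge-C\eta$. By Lemma 4 and (8), the same bound holds with $T^T\nabla^2L\,T$ in place of $\nabla^2\psi$.

*All directions.* Write $u\in\ker A^T$ as $T(s'+s'')$, where $s'_{\mathcal I}=0$ and $s''$ is supported on $\mathcal I$. Then $\|s'\|\le\|u\|$. For small $\delta$, the last two estimates give

$$\begin{aligned}u^T\big(\nabla^2L+(1-\gamma)\Sigma\big)u&\ge-C\eta\|s'\|^2-C\|s'\|\|s''\|-C\|s''\|^2+\frac{\|s''\|^2}{C\delta}\\&\ge-C(\eta+\delta)\|u\|^2.\end{aligned}$$

Since $\|c\|\le\delta\le\eta$, this proves $\rho_0\le C\eta$.

By (8) and (24), $\omega\le C\eta$. Theorem 2 now gives $\eta^2\le C(\delta+\sqrt{\delta\eta})\le C\sqrt{\delta\eta}$. Hence $\eta^3\le C\delta$ and $|h|\le\eta^2\le C\delta^{2/3}$. ■

**Remark 2.** The bounds must be local, because $\delta$ does not detect the sign of $g+A\lambda$. For $f=(x-1)^2/2$, the states $x=\mu$, $v=W=1$ with $\mu\to0$ have $\delta\le2\mu$. They converge to $0$, which is not a KKT point. A limit of admissible states is a KKT point if $\delta$, $\omega$ and the negative part of $g+A\lambda$ all tend to zero, as one sees by passing to a convergent subsequence of $\lambda$.

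**Remark 3.** Smoothness cannot replace analyticity. A $C^\infty$ function can have interior local minimizers with values above $f(x^*)$ that accumulate at $x^*$. At each of them the exact Hessian gives $\omega=0$ and $\delta=\mu$, which can be arbitrarily small.

## Examples

All examples are computed by hand and use $v=\mu X^{-1}e$.

### A curved valley with the exact Hessian

The exponent in (23) is attained along an entire sequence of accepted Newton steps. The barrier parameters are chosen for this purpose, so we make no claim about a particular solver's update rule.

**Theorem 5.** Let $p\ge6$ be even, let $m=0$, and let

$$f=r^2+s^p,\qquad s=x_1-1,\qquad r=s^2-(x_2-1).$$

The minimizer $x^*=(1,1)$ satisfies (22). There is a sequence of admissible states with $W=\nabla^2f$, $\omega=O(\sqrt\delta)$, $\mu_k\downarrow0$ and $x_{k+1}=x_k+d_k\to x^*$ such that

$$f(x_k)-f(x^*)\asymp\|x_k-x^*\|^p\asymp\delta_k^{3p/(4p-4)}.$$

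Every step satisfies the Armijo condition for the barrier function with constant $1/2$. Consequently, no exponent above $3/4$ is valid for all problems in the last assertion of Theorem 2.

**Proof.** Near $x^*$ we have $\|x-x^*\|\le C(|s|+|r|)$, which gives (22). Let $e_1=(1,0)^T$. Then $\nabla r=(2s,-1)^T$ and

$$g=2r\nabla r+ps^{p-1}e_1,\qquad W=2\nabla r\nabla r^T+\beta e_1e_1^T,\qquad \beta=4r+p(p-1)s^{p-2}.$$

For small $s>0$ put

$$\zeta=(ps^{p-1}/4)^{1/3},\qquad r=z\zeta^2,\qquad \mu=\zeta^5,$$

and let $z\in J=[0.9,1.1]$. All estimates are uniform in $z\in J$ as $s\to0$.

Since $p>4$, we have $\zeta=o(s)$ and $\beta=4z\zeta^2(1+o(1))$. The matrix $W$ is positive definite with determinant $2\beta$. Hence (C4) holds and $\|H^{-1}\|=O(\zeta^{-2})$.

The step $d^0=-W^{-1}g$ satisfies $\nabla r^Td^0=-r$ and $d^0_1=-4\zeta^3/\beta$. Also $d-d^0=H^{-1}(b-\Sigma d^0)=O(\zeta^3)$. Therefore

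$$d_1=-\frac\zeta z(1+o(1)),\qquad \nabla r^Td=-r+O(\zeta^3),\qquad g^Td=-\left(2z^2+\frac4z+o(1)\right)\zeta^4.\tag{26}$$

It follows that $\delta\asymp\zeta^4\asymp s^{4(p-1)/3}$ and $\omega=\|Xg\|=O(\zeta^2)=O(\sqrt\delta)$. The state is admissible. Moreover $f\asymp s^p$ and $\|x-x^*\|\asymp s$, which are the claimed orders.

After a full step, $s^+=s+d_1=s(1+o(1))$ and $r^+=r+\nabla r^Td+d_1^2$. By (26),

$$z^+=z^{-2}+o(1).$$

Fix $s_0$ so small that the following hold for $0<s\le s_0$:

- $0<s^+\le s-\zeta/2$ for all $z\in J$;
- $z^+>1.1$ when $z=0.9$;
- $z^+<0.9$ when $z=1.1$.

Start at $s_0$ and regard $z_k$ as a function of $z_0$. Suppose $I_k\subset J$ is a compact interval on which $z_0,\dots,z_k\in J$, and at whose two ends $z_k$ takes the values $0.9$ and $1.1$. This is true of $I_0=J$. Then $z_{k+1}$ is continuous on $I_k$ and lies on opposite sides of $J$ at the two ends. So $I_k$ contains an interval $I_{k+1}$ with the same properties.

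For $z_0\in\bigcap_kI_k$, every $z_k$ lies in $J$. The inequality $s^+\le s-\zeta/2$ then forces $s_k\downarrow0$, and so $x_k\to x^*$ and $\mu_k\downarrow0$.

Finally, $f(x+d)-f(x)=(z^{-4}-z^2-4/z+o(1))\zeta^4$. Thus

$$f(x+d)-f(x)-\tfrac12g^Td=\big(z^{-4}-2/z+o(1)\big)\zeta^4.$$

The coefficient $z^{-4}-2/z$ is negative on $J$, because $z^3>1/2$ there. The barrier terms contribute only $O(\mu\|d\|)=o(\zeta^4)$. So the Armijo condition holds if $s_0$ is small enough.

The last claim follows because $3p/(4p-4)\to3/4$ as $p\to\infty$. ■

### Shifted Hessians

Let $f=s^p$ with $s=x-1\downarrow0$ and $p$ even. Take $\mu=s^{2p}$ and $W=f''+\rho$. For $\rho=0$ we have $\delta\asymp f$, so no exponent above $1$ is possible in (23).

If $(1+a)p\le2p-2$, take $\rho=s^{2a(p-1)/(1+a)}\ge s^{p-2}$. Then

$$\delta\asymp s^{2p-2}/\rho=s^{(2p-2)/(1+a)},\qquad \omega\asymp\delta^a,\qquad f\asymp\delta^{(1+a)p/(2p-2)}.$$

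So (23) is sharp for every $a\in[0,\frac12]$ and every even $p$. With $a=0$ and $p\to\infty$, no universal exponent above $1/2$ holds for merely bounded $W$, even uniformly positive definite $W$.

For rule (24), let $k\ge2$ and

$$f=\big((x_2-1)^2-s^k\big)^2+s^{2k},\qquad s=x_1-1.$$

At $x_2=1$ and $s>0$,

$$f=2s^{2k},\qquad g=(4ks^{2k-1},0)^T,\qquad \nabla^2f=\operatorname{diag}\big(4k(2k-1)s^{2k-2},\,-4s^k\big).$$

With $\mu=s^{4k}$ and $s\downarrow0$, rule (24) gives $\rho\asymp s^k$ and $\delta\asymp s^{3k-2}$. Hence $f\asymp\delta^{2k/(3k-2)}$. Letting $k\to\infty$ shows that the exponent $2/3$ in Theorem 4 is sharp.

### The step bound without LICQ

Chen et al.[2] assume MFCQ at the solution, whereas Lemma 2 assumes LICQ. For a bound valid at every state, MFCQ is not enough. Take

$$f=x_1+x_2,\qquad c=x_1-x_2+(x_3-1)^3.$$

The unique solution $(0,0,1)$ satisfies MFCQ. Let $x=(s^4,s^4,1+s)$, $\mu=s^3$ and $W=I$, with $s\downarrow0$. Then

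$$A=(1,-1,3s^2)^T,\qquad H=\operatorname{diag}\big(1+s^{-5},\,1+s^{-5},\,1+O(s^3)\big)\succeq I.$$

Solving (3) gives $\lambda^+\sim1/(9s)$, $d_3\sim-s/3$, $d_1,d_2=O(s^4)$ and $g^Td=O(s^4)$. Thus $\delta=s^3$ for small $s$, while $\chi\sim s/3$, and so $\chi^2/\delta\to\infty$. These states violate the bound on $\lambda^+$ in (C2). We do not claim that they all occur in one run.

## Conclusions

For analytic problems and admissible iterates, convergence depth bounds the local objective error without uniform positive definiteness of the reduced Hessian. The best universal exponent depends on the Hessian approximation. It is $1/2$ for bounded approximations and $3/4$ when $\omega=O(\sqrt\delta)$. It is $2/3$ for the shift rule (24) at minimizers with LICQ and strict complementarity. Under LICQ, growth of order $p$ and $\omega=O(\sqrt\delta)$, both the objective error and the $p$th power of the distance are $O(\delta^{\min\{1,3p/(4p-4)\}})$.

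For implementations, Theorem 2 suggests pairing the test $\delta\le\varepsilon$ with the much looser test $\omega\le\sqrt\varepsilon$. For admissible iterates near a solution, this improves the guarantee from $O(\varepsilon^{1/2})$ to $O(\varepsilon^{3/4})$. The constants depend on the problem, and our proofs do not compute them.

## Literature Cited

1. Wang KX, Shao ZJ, Zhang ZJ, Chen ZQ, Fang XY, Zhou Z, Chen X, Qian JX. Convergence depth control for process system optimization. *Ind Eng Chem Res*. 2007;46:7729–7738.
2. Chen W, Shao Z, Wang K, Chen X, Biegler LT. Convergence depth control for interior point methods. *AIChE J*. 2010. doi:10.1002/aic.12225.
3. Wright SJ. Effects of finite-precision arithmetic on interior-point methods for nonlinear programming. *SIAM J Optim*. 2001;12:36–78.
4. Nesterov Y, Nemirovskii A. *Interior-Point Polynomial Algorithms in Convex Programming*. Philadelphia: SIAM, 1994.
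5. Bochnak J, Łojasiewicz S. A converse of the Kuiper–Kuo theorem. In: *Proceedings of Liverpool Singularities Symposium I*. Lecture Notes in Mathematics 192. Berlin: Springer, 1971:254–261.
6. Gwoździewicz J. The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment Math Helv*. 1999;74:364–375.
7. Nesterov Y, Polyak BT. Cubic regularization of Newton method and its global performance. *Math Program*. 2006;108:177–205.
8. Li G, Mordukhovich B, Zhu J. Generalized metric subregularity with applications to high-order regularized Newton methods. arXiv:2406.13207, 2024.
9. Yomdin Y. The geometry of critical and near-critical values of differentiable mappings. *Math Ann*. 1983;264:495–515.
10. Davis D, Drusvyatskiy D, Jiang L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
11. Wächter A, Biegler LT. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math Program*. 2006;106:25–57.
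12. van den Dries L. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull Amer Math Soc*. 1986;15:189–193.
13. van den Dries L, Miller C. Geometric categories and o-minimal structures. *Duke Math J*. 1996;84:497–540.
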